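\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Dimension-Free and Worst-Case Optimal Stability of KL Divergence under Perturbations of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the Kullback--Leibler (KL) divergence of an arbitrary distribution can change when its reference, a Gaussian mixture, is perturbed. Let $\M_1$ and $\M_2$ be mixtures of $k$ and $\ell$ Gaussians on $\R^d$ with arbitrary means and covariances, and let the weights of $\M_1$ be at least $w$. Put $\e=\KL(\M_1\Vert\M_2)$ and $r=k+\ell-1$. We prove that every distribution $P$ satisfies
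\[
\KL(P\Vert\M_2)\le\bigl(1+C\e^{1/(2r)}+C\e\bigr)\Bigl(\sqrt{\KL(P\Vert\M_1)}+\sqrt{\e}\Bigr)^2,
\]
where $C$ depends only on $k$, $\ell$ and $w$. No separation or conditioning is assumed, and the exponent $1/(2r)$ is optimal for every $k$ and $\ell$. Thus the relaxed triangle inequality for Gaussians extends to mixtures with the same leading terms, whereas the $\sqrt{\e}$ stability rate becomes $\e^{1/(4k-2)}$ for two $k$-component mixtures. For nearby mixtures with weights bounded below, we also prove that KL divergence is approximately symmetric and is comparable to squared total variation, independently of the dimension. The proof combines a sharp Remez inequality for sums of Gaussians with random lines generated by the F\"ollmer drift.
\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{ullback--Leibler} (KL) divergence is the quantity that maximum likelihood training makes small. It is not a metric, however. If $\KL(Q\Vert R)$ is small, $\KL(R\Vert Q)$ may still be large, and replacing $Q$ by $R$ may change $\KL(P\Vert Q)$ by any amount. Arguments that involve three distributions therefore need structural assumptions.

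Recent work supplies such results for Gaussians. Zhang \textit{et al.}~\cite{zhang} proved approximate symmetry and a dimension-free relaxed triangle inequality. Xiao \textit{et al.}~\cite{xiao} found its sharp form: two successive small divergences $\e_1,\e_2$ yield at most $\e_1+\e_2+2\sqrt{\e_1\e_2}$, up to lower-order terms. Pan \textit{et al.}~\cite{pan} allowed the first distribution to be arbitrary. They showed that $\KL(\N_1\Vert\N_2)\le\e<1/12$ implies $|\KL(P\Vert\N_1)-\KL(P\Vert\N_2)|=O(\sqrt\e)$, and that this rate is optimal. Their constant depends on the dimension, the Gaussian parameters, and the moments of $P$.

These results are motivated by out-of-distribution (OOD) detection with flow-based models~\cite{klods}. There, one reference is a learned latent distribution, which is not exactly Gaussian. Pan \textit{et al.} replace it by a fitted Gaussian and assume that the resulting error is small. They leave open both a bound on that error and stability for non-Gaussian reference families.

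\textbf{Research Question.} Finite Gaussian mixtures are the standard model for departures from Gaussianity. Their KL divergence has no closed form, and two mixtures can be much closer than their components are. We ask:
\textit{Do approximate symmetry, the relaxed triangle inequality, and $\sqrt\e$-rate stability hold for Gaussian mixtures, uniformly in the dimension and in the means and covariances?}

With weights bounded below, the first two properties hold. The third fails as soon as either reference may have two components, and we find the exact rate that replaces it. Our contributions are the following.
\begin{enumerate}
\item We prove a dimension-free relaxed triangle inequality for an arbitrary distribution and two mixtures with $k$ and $\ell$ components (Theorem~\ref{thm:main}). It gives the stability rate $\e^{1/(2(k+\ell-1))}$, which is optimal for all $k$ and $\ell$ (Proposition~\ref{prop:tight}).
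\item We bound the moments of the log-likelihood ratio of two mixtures by their total variation distance (Theorem~\ref{thm:llr}). This yields a reverse Pinsker inequality and approximate symmetry. The same method matches components, with the optimal exponent for covariances (Proposition~\ref{prop:param}).
\item We identify the integrability of $P$ that restores the $\sqrt\e$ rate, treat chains of perturbations, and deduce that $\widetilde O(d^2/\e)$ samples suffice to learn these mixtures in KL divergence. We also bound the Gaussian-proxy error of~\cite{pan} when the latent distribution is a mixture.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} contains the results, Section~\ref{sec:app} applies them to flows, and Section~\ref{sec:conclusion} concludes. The lemmas and propositions are proved in the appendices.

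\section{Related Work}\label{sec:related}
\textbf{Divergences between Gaussian Mixtures.} Computable approximations to KL divergence between mixtures go back at least to~\cite{hershey}. For location mixtures, with a common covariance and bounded means, KL divergence is comparable to squared Hellinger distance~\cite{doss,jia,leema}. Lee and Ma~\cite{leema} give a dimension-free constant for any number of components. We instead fix the number of components and allow unbounded means and unrelated covariances. Our main inequality also involves a third, unrestricted distribution.

\textbf{Identifiability and Learning.} Counting sign changes to identify a mixture from its moments is due to Kalai, Moitra and Valiant~\cite{kmv,mv}. Sharp parameter rates are known for two components~\cite{hardt}, for strongly identifiable families~\cite{heinrich}, and for a common variance~\cite{wuyang}. Lower bounds in this literature use moment matching, as ours does.

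The closest high-dimensional results come from robust estimation. The works~\cite{liumoitra,bakshi} bound distances between components by a small $k$-dependent power of total variation. Liu and Moitra~\cite{liumoitra2} compare total variation with finitely many Hermite moments, up to logarithmic factors, for suitably normalized mixtures. Stability against an arbitrary $P$ requires in addition sharp control of the far tails of the likelihood ratio. Ashtiani \textit{et al.}~\cite{ashtiani} determined the sample complexity in total variation up to logarithms. They also showed that unrestricted mixtures cannot be learned in KL divergence.

\textbf{Remez-Type Inequalities.} Lemma~\ref{lem:remez} is an analogue, for quadratic exponents, of the Tur\'an--Nazarov inequality~\cite{nazarov}. Its first step uses the Bautin-ideal method of Fran\c{c}oise and Yomdin~\cite{fy}. Deriving dimension-free tail bounds from inequalities on lines is an idea of Nazarov, Sodin and Volberg~\cite{nsv}. Their argument for log-concave measures gives exponential tails. We need Gaussian tails, and obtain them by rescaling the F\"ollmer drift~\cite{follmer,lehec}. Chen~\cite{chen} uses rescaled drifts for a related purpose, the lower deviations of convex functions.

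\section{Background and Research Problem}\label{sec:background}
Let $\G(k)$ be the set of mixtures of at most $k$ nondegenerate Gaussians on $\R^d$, and let $\G(k,w)$ consist of those whose weights are all at least $w>0$. Throughout,
\[
N=k+\ell,\qquad r=N-1,\qquad h=\log(m_1/m_2),
\]
where $m_1,m_2$ are the densities of $\M_1\in\G(k,w)$ and $\M_2\in\G(\ell)$. We write $\TV=\frac12\int|m_1-m_2|$ and $H^2=\int(\sqrt{m_1}-\sqrt{m_2})^2$. We identify a density with its measure and put $u_\pm=\max\{\pm u,0\}$. Positive constants $c,C$ may change from line to line. They never depend on $d$.

If $\KL(P\Vert\M_1)<\infty$, then $P$ has a finite second moment, because $\M_1$ has Gaussian tails. Since $h$ grows at most quadratically,
\begin{equation}\label{eq:difference}
\KL(P\Vert\M_2)=\KL(P\Vert\M_1)+\E_Ph .
\end{equation}
For two Gaussians, $h$ is a quadratic polynomial with coefficients of order $\sqrt\e$, and the proof in~\cite{pan} estimates them. For mixtures, a small divergence can result from cancellation among components. The problem is to find how far into the tails this cancellation persists.

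We use Pinsker's inequality $2\TV^2\le\KL$ and the following known facts.
\begin{enumerate}
\item[(F1)] \emph{Donsker--Varadhan inequality.} For $\lambda>0$, $\lambda\E_Pu\le\KL(P\Vert Q)+\log\E_Qe^{\lambda u}$. We combine it with an elementary observation: if $\|u\|_{L^s(Q)}\le as$ for all $s\ge1$, then $\E_Qe^{|u|/(2ea)}\le2$.
\item[(F2)] \emph{Polynomials.} A quadratic polynomial $u$ of a Gaussian vector satisfies $\|u\|_{L^s}\le Cs\|u\|_{L^1}$ for $s\ge1$~\cite{janson}. A nonzero polynomial $u$ of degree at most $q$ of a log-concave vector satisfies $\Pr(|u|\le t\|u\|_{L^2})\le Cqt^{1/q}$~\cite{cw}. Both constants are universal.
\item[(F3)] \emph{Sign changes.} A nonzero real linear combination of $N$ univariate Gaussian densities changes sign at most $2N-2$ times. This is proved in~\cite{kmv} for distinct variances. The general case follows because sign changes survive small perturbations.
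\item[(F4)] \emph{F\"ollmer drift}~\cite{follmer,lehec}. Let $\gamma=\N(0,I_d)$. If $B$ is a Brownian motion and $u$ is an adapted drift, the law $P$ of $B_1+\int_0^1u_t\,dt$ satisfies $\KL(P\Vert\gamma)\le\frac12\E\int_0^1\|u_t\|^2dt$. Every $P$ with $\KL(P\Vert\gamma)<\infty$ has such a representation with equality, on a suitable filtered space.
\end{enumerate}

\section{Theoretical Result}\label{sec:theory}
\textbf{Overview.} Along a line, a difference of two mixtures is a sum of exponentials of quadratics. Lemmas~\ref{lem:remez}--\ref{lem:ratio} bound the growth of such a sum away from a set where it is small. Lemma~\ref{lem:line} reaches rare sets by lines that start in a typical set, and Lemma~\ref{lem:gauss} lets us treat distant components separately. Together they give Theorem~\ref{thm:llr}, from which the main theorem follows by (F1).

\subsection{Preliminary Lemmas}
For $\theta=(a,b)\in\R^2$, put $e_\theta(z)=\exp(az+bz^2)$ and $|\theta|_*=\max\{|a|,\sqrt{|b|}\}$. Then $|\theta-\theta'|_*$ is a metric. Let $\cE(A)$ be the set of functions $F=\sum_jc_je_{\theta_j}$ with at most $N$ terms, real $c_j$, and $|\theta_j|_*\le A$. If $F\in\cE(A)$, then $F(T\,\cdot)\in\cE(TA)$ for $T>0$. We write $F_I$ for the sum of the terms with $j\in I$.

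\begin{lemma}\label{lem:remez}
Let $A\ge1$, $0<S\le T$, and $F\in\cE(A/T)$. If $E\subset[-S,S]$ has measure at least $S/2$, then
\[
\sup_{z\in\mathbb C,\ |z|\le T}|F(z)|\le C\,(T/S)^{2r}\sup_E|F|,\qquad C=C(N,A).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:remez}.\end{proof}

The next lemma rules out cancellation between separated sets of exponents.

\begin{lemma}\label{lem:sep}
Let $F=\sum_jc_je_{\theta_j}\in\cE(A)$. If $|\theta_i-\theta_j|_*\ge1$ whenever $i\in I$ and $j\notin I$, then $\sup_{[-1,1]}|F_I|\le C\sup_{[-1,1]}|F|$, where $C=C(N,A)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sep}.\end{proof}

Alternating these two lemmas across scales gives the one-dimensional estimate that we need.

\begin{lemma}\label{lem:ratio}
Let $F=\sum_jc_je^{\phi_j}$ have at most $N$ terms, with real $c_j$ and real quadratics $\phi_j(t)=\phi_j(0)+a_jt+b_jt^2$. Put $\theta_j=(a_j,b_j)$. Suppose that $|F|\le\sigma$ and $\max_j|\phi_j|\le B$ on a subset of $[0,1]$ of measure at least $1/2$. The following hold with constants depending only on $N$ and $B$.
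\begin{enumerate}
\item[(a)] For $T\ge1$, $|F(T)|\le C\sigma T^{2r}\sum_je^{\phi_j(T)}$.
\item[(b)] Write $F=F^+-F^-$ according to the signs of the $c_j$. Suppose that some $c_j$ is positive, that all positive $c_j$ are at least $w$, and that $0<\delta:=(\sigma/w)^{1/(2r)}\le c$. Then, for $T\ge1$,
\[
\log\frac{F^+(T)}{F^-(T)}\le C\min\{(\delta T)^{2r},(\delta T)^2\}.
\]
Moreover, for each $i$ with $c_i>0$ there is a $j$ with $c_j<0$ and $|\theta_i-\theta_j|_*\le C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

By a \emph{line} we mean an affine map $x:\R\to\R^d$. It \emph{starts in} a set $\Omega$ if $\{t\in[0,1]:x(t)\in\Omega\}$ has measure at least $1/2$. The following lemma is the source of dimension independence.

\begin{lemma}\label{lem:line}
Let $n$ be a Gaussian distribution on $\R^d$ and let $T\ge1$. If Borel sets $\Omega,\Gamma$ satisfy $n(\Omega)\ge7/8$ and $n(\Gamma)\ge e^{-T^2/32}$, then some line starts in $\Omega$ and has $x(T)\in\Gamma$.
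\end{lemma}
\begin{proof}See Appendix~\ref{app:line}.\end{proof}

For two Gaussians, put $J(n,n')=1+\KL(n\Vert n')+\KL(n'\Vert n)$. The first inequality below is a rough form of the results in~\cite{zhang,xiao}.

\begin{lemma}\label{lem:gauss}
There is a universal $C_0\ge2$ such that all Gaussian densities satisfy
\[
J(n,n'')\le C_0J(n,n')J(n',n''),\qquad \int\min\{n,n'\}\le C_0J(n,n')^{-1/4},\qquad \E_n\Bigl|\log\frac n{n'}\Bigr|\le2J(n,n').
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\subsection{Small Total Variation Controls the Likelihood Ratio and the Components}
We use a form of the log-sum inequality. If $m_1=\sum_ap_a$ and $m_2\ge\sum_aq_a$ for positive functions $p_a,q_a$, then
\begin{equation}\label{eq:logsum}
m_1h_+^s\le\sum_ap_a\bigl(\log(p_a/q_a)\bigr)_+^s,\qquad s\ge1.
\end{equation}
This is Jensen's inequality for the convex nonincreasing function $u\mapsto(-\log u)_+^s$.

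\begin{theorem}\label{thm:llr}
Let $\M_1\in\G(k,w)$, $\M_2\in\G(\ell)$, and $\tau=\TV/w$. There are constants $c,C$ depending only on $N$ such that, if $\tau\le c$, then
\begin{equation}\label{eq:llr}
\|h_+\|_{L^s(\M_1)}\le C\min\{\tau s^r,\ \tau^{1/r}s\}\qquad\text{for all }s\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Assume $\tau>0$. Write $f=m_1-m_2=\sum_jc_jn_j$, where the positive terms are the components of $\M_1$ and the negative terms are those of $\M_2$. For an index set $G$, put $f_G=\sum_{j\in G}c_jn_j$ and $\sigma_G=\int|f_G|$.

\textbf{Step 1. Bounding a group of overlapping components.}
Suppose that $J(n_i,n_j)\le K$ for all $i,j\in G$. For $i\in G$, define
\begin{equation}\label{eq:omega}
\Omega_i=\bigl\{|f_G|\le16\sigma_Gn_i\ \text{ and }\ |\log(n_j/n_i)|\le32NK\text{ for all }j\in G\bigr\}.
\end{equation}
Markov's inequality and Lemma~\ref{lem:gauss} give $n_i(\Omega_i)\ge7/8$. On any line that starts in $\Omega_i$, Lemma~\ref{lem:ratio} applies with
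\[
\phi_j(t)=\log\frac{n_j(x(t))}{n_i(x(t))},\qquad F(t)=\frac{f_G(x(t))}{n_i(x(t))},\qquad \sigma=16\sigma_G,\qquad B=32NK.
\]
Put $\rho_G=|f_G|/\sum_{j\in G}n_j$. By part (a), no such line has $x(T)$ in the set $\{\rho_G>C\sigma_GT^{2r}\}$, where $C=C(N,K)$. By Lemma~\ref{lem:line}, this set has $n_i$-measure at most $e^{-T^2/32}$ for every $T\ge1$. Hence
\begin{equation}\label{eq:l2}
\|\rho_G\|_{L^2(n_i)}\le C_K\sigma_G\qquad(i\in G),
\end{equation}
where $C_K$ depends only on $N$ and $K$.

\textbf{Step 2. Separating distant groups.}
Choose $\Phi(K)\ge C_0K^2$ so large that $NC_K\bigl(NC_0\Phi(K)^{-1/4}\bigr)^{1/2}\le1/4$. Set $K_1=1$ and $K_{q+1}=\Phi(K_q)$. One of the first $N^2$ intervals $(K_q,K_{q+1}]$ contains none of the numbers $J(n_i,n_j)$. Fix $K=K_q$ for this interval. It belongs to a finite set determined by $N$, so from now on all constants depend only on $N$.

By Lemma~\ref{lem:gauss}, the relation $J(n_i,n_j)\le K$ is transitive, and hence an equivalence relation. Call its classes \emph{groups}. Partition $\R^d$ into sets $W_G$ by assigning $x$ to the group of the first index maximizing $n_j(x)$. For $i\in G$,
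\[
n_i(W_G^c)\le\sum_{j\notin G}\int\min\{n_i,n_j\}\le NC_0\Phi(K)^{-1/4}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:l2} give $\int_{W_G^c}|f_G|=\sum_{i\in G}\int_{W_G^c}\rho_Gn_i\le\sigma_G/4$. Therefore
\begin{equation}\label{eq:groups}
2\TV=\int|f|\ge\sum_G\Bigl(\int_{W_G}|f_G|-\int_{W_G^c}|f_G|\Bigr)\ge\frac12\sum_G\sigma_G .
\end{equation}

\textbf{Step 3. Bounding the likelihood ratio.}
Let $G$ be a group containing a component of $\M_1$, and write $f_G=p_G-q_G$ according to the signs of the $c_j$. By \eqref{eq:groups}, we may take $\sigma=64\TV$ in Step 1. Then $\delta=(64\tau)^{1/(2r)}$, and Lemma~\ref{lem:ratio}(b) applies when $\tau\le c$. In particular $q_G>0$. Using Lemma~\ref{lem:line} again, we get, for $i\in G$ and $T\ge1$,
\[
n_i\Bigl(\log\frac{p_G}{q_G}>C\min\{(\delta T)^{2r},(\delta T)^2\}\Bigr)\le e^{-T^2/32}.
\]
Integrating each of the two tail bounds gives
\[
\|(\log(p_G/q_G))_+\|_{L^s(n_i)}\le C\min\{\delta^{2r}s^r,\delta^2s\}.
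\]
Now apply \eqref{eq:logsum} to these groups. The weights of $\M_1$ sum to one, so \eqref{eq:llr} follows.
\end{proof}

A different choice of random line recovers the parameters.

\begin{proposition}\label{prop:param}
Under the assumptions of Theorem~\ref{thm:llr}, with $c$ decreased if necessary, for every component $\N(\mu,\Sigma)$ of $\M_1$ there is a component $\N(\mu',\Sigma')$ of $\M_2$ such that
\[
\|\Sigma^{-1/2}(\mu'-\mu)\|^2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I_d\|_F\le C\tau^{1/r},\qquad C=C(N).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:param}.\end{proof}

\subsection{Optimal $\e^{1/(2r)}$-Rate Stability Theorem}
In the rest of this section, constants depend only on $k$, $\ell$ and $w$.

\begin{theorem}\label{thm:main}
Let $\M_1\in\G(k,w)$, $\M_2\in\G(\ell)$, $r=k+\ell-1$, and $\e=\KL(\M_1\Vert\M_2)$. Let $P$ be any distribution on $\R^d$ with $D=\KL(P\Vert\M_1)<\infty$.
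\begin{enumerate}
\item[(i)] For all values of $\e$ and $D$,
\begin{equation}\label{eq:triangle}
\KL(P\Vert\M_2)\le\bigl(1+C\e^{1/(2r)}+C\e\bigr)\bigl(\sqrt D+\sqrt\e\bigr)^2 .
\end{equation}
\item[(ii)] Suppose also that $\M_2\in\G(\ell,w)$ and $\TV\le c$. The latter holds whenever $\e\le2c^2$. Then
\begin{gather}
2\TV^2\le\e\le C\,\TV^2,\qquad |\e-2H^2|\le C\,\TV^3,\label{eq:equiv}\\
|\KL(\M_2\Vert\M_1)-\e|\le C\e^{3/2},\label{eq:symmetry}\\
|\KL(P\Vert\M_1)-\KL(P\Vert\M_2)|\le C\bigl(\e+\sqrt{\e D}+\e^{1/(2r)}D\bigr).\label{eq:stability}
\end{gather}
\end{enumerate}
\end{theorem}

\begin{remark}
For $k=\ell=1$, \eqref{eq:stability} gives the $\sqrt\e$ rate of~\cite{pan}, with a coefficient depending on $D$ alone. For every $k$ and $\ell$, the leading terms $D+\e+2\sqrt{D\e}$ in \eqref{eq:triangle} are those shown to be sharp for three Gaussians in~\cite{xiao}.
\end{remark}

\begin{proof}
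Part (i) is immediate if $\e D=0$, so in Steps 1 and 2 we assume $\e D>0$.

\textbf{Step 1. Proving \eqref{eq:triangle} for small $\e$.}
Choose $\e_0\le1$ so that, by Pinsker's inequality, Theorem~\ref{thm:llr} applies for $\e\le\e_0$. The two bounds in \eqref{eq:llr} and (F1) give
\[
\E_{\M_1}h_+^6\le C\e^3,\qquad \E_{\M_1}e^{2\lambda_0h_+}\le2,\qquad\text{where }\lambda_0=c\,\e^{-1/(2r)}.
\]
Thus $\E_{\M_1}[h_+^3e^{\lambda h_+}]\le C\e^{3/2}$ for $0<\lambda\le\lambda_0$. Taylor's formula gives, for all real $u$,
\[
e^{\lambda u}\le1+\lambda u+\tfrac12\lambda^2u^2+\tfrac16\lambda^3u_+^3e^{\lambda u_+},\qquad \tfrac12u^2\le e^{-u}-1+u+\tfrac16u_+^3 .
\]
Since $\E_{\M_1}h=\e$ and $\E_{\M_1}e^{-h}=1$, it follows that
\[
\log\E_{\M_1}e^{\lambda h}\le\lambda\e+\lambda^2\e+C\lambda^2(1+\lambda)\e^{3/2}.
\]
Apply (F1) with $\lambda=\min\{\sqrt{D/\e},\lambda_0\}$. As $D/\lambda\le\sqrt{D\e}+D/\lambda_0$, we obtain
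\[
\E_Ph\le\e+2\sqrt{D\e}+C\e^{1/(2r)}D+C\sqrt\e\,\bigl(\sqrt{D\e}+D\bigr).
\]
Together with \eqref{eq:difference} and $\sqrt\e\le\e^{1/(2r)}$, this proves \eqref{eq:triangle}.

\textbf{Step 2. Proving \eqref{eq:triangle} for $\e>\e_0$.}
Write $m_1=\sum_iw_in_i$ and $m_2=\sum_jv_jn_j'$ with positive weights. Fix $i$, and consider the quadratic polynomials $u_{ij}=\log(n_i/(v_jn'_j))$. We have
\[
h\ge\log(w/\ell)+\min_ju_{ij},\qquad \E_{n_i}h_+\le(1+\e)/w,\qquad \E_{n_i}e^{-u_{ij}}\le1 .
\]
By Markov's inequality and (F2), each of the following events has $n_i$-probability at least $3/4$:
\[
\min_ju_{ij}\le C(1+\e);\qquad \min_ju_{ij}\ge-\log(4\ell);\qquad |u_{ij}|\ge c\|u_{ij}\|_{L^2(n_i)}\text{ for all }j.
\]
The three events intersect, so some $j=j(i)$ satisfies $\|u_{ij}\|_{L^2(n_i)}\le C(1+\e)$. Since $m_2\ge\sum_iw_iv_{j(i)}n'_{j(i)}$, inequality \eqref{eq:logsum} and (F2) give $\|h_+\|_{L^s(\M_1)}\le C(1+\e)s$. By (F1), $\E_Ph\le C(1+\e)(1+D)$. For $\e>\e_0$ this is at most $C\e(\e+D)$, which proves \eqref{eq:triangle}.

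\textbf{Step 3. Comparing the divergences.}
Under the assumptions of (ii), Theorem~\ref{thm:llr} applies in both directions. Hence
\begin{equation}\label{eq:both}
\int|h|^s\max\{m_1,m_2\}=\E_{\M_1}h_+^s+\E_{\M_2}h_-^s\le C\,\TV^s\qquad(s=2,3).
\end{equation}
Write $\e=\int(m_1h-m_1+m_2)$. After division by $\max\{m_1,m_2\}$, the integrand equals $u-1+e^{-u}$ or $1-e^{-u}-ue^{-u}$, with $u=|h|$. The corresponding integrand for $2H^2$ is $2(1-e^{-u/2})^2$. All three functions are $u^2/2+O(u^3)$ uniformly on $[0,\infty)$. Thus \eqref{eq:both} and Pinsker's inequality give \eqref{eq:equiv}. Exchanging the mixtures and using the symmetry of $H$ gives \eqref{eq:symmetry}.

\textbf{Step 4. Proving two-sided stability.}
Decrease $c$ so that $\e\le1/2$ and $\KL(\M_2\Vert\M_1)\le2\e$. Put $D'=\KL(P\Vert\M_2)$. If $D'\ge D$, then \eqref{eq:stability} follows from \eqref{eq:triangle}. Otherwise, \eqref{eq:triangle} with the mixtures exchanged gives $D-D'\le C(\e+\sqrt{\e D'}+\e^{1/(2r)}D')$, and we use $D'<D$.
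\end{proof}

\textbf{Tightness.} The exponent is optimal already in dimension one. For $p\ge1$, define
\[
D_p(P\Vert\M_1)=\E_P\Bigl(\log\frac{dP}{d\M_1}\Bigr)_+^p,\qquad\text{so that } D\le D_1\le D+1 .
\]

\begin{proposition}\label{prop:tight}
For all $k,\ell\ge1$ there are $w,c,C>0$ and pairs $\M_1\in\G(k,w)$, $\M_2\in\G(\ell,w)$ on $\R$, with $\e=\KL(\M_1\Vert\M_2)>0$ arbitrarily small, for which the following hold.
\begin{enumerate}
\item[(a)] For each $p\in[1,r]$, some $P$ satisfies $D_p(P\Vert\M_1)\le C$ and $\KL(P\Vert\M_2)-\KL(P\Vert\M_1)\ge c\,\e^{p/(2r)}$.
\item[(b)] Some $P$ with $D<\infty$ satisfies $\KL(P\Vert\M_2)\ge(1+c\,\e^{1/(2r)})(\sqrt D+\sqrt\e)^2$.
\item[(c)] All component variances lie in $[1,2]$, and one variance of $\M_1$ differs from every variance of $\M_2$ by at least $c\,\TV^{1/r}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We build two mixtures whose first $2r-1$ moments agree, shrink them, and add Gaussian noise. The distribution $P$ places a little mass where their densities separate. Appendix~\ref{app:tight} gives the construction.
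\end{proof}

Part (a) with $p=1$ shows that the exponent in \eqref{eq:stability} is optimal even for bounded $D$. Part (b) does the same for \eqref{eq:triangle}, and part (c) for the covariance bound in Proposition~\ref{prop:param}.

\begin{remark}[The weight conditions are necessary]
Let $\M_1=(1-t)\N(0,1)+t\N(a,1)$, $\M_2=\N(0,1)$, and $P=\N(a,1)$, with $a=t^{-1/4}$ and $t\to0$. Then $\e\le\sqrt t/2$ and $D\le\log(1/t)$, while $\KL(P\Vert\M_2)=1/(2\sqrt t)$. So \eqref{eq:triangle} cannot hold uniformly in $w$. Exchanging the two references shows that \eqref{eq:stability} also needs a lower bound on the weights of $\M_2$.
\end{remark}

\subsection{Corollaries}
\subsubsection{Restoring the $\sqrt\e$ Rate}
The slow rate comes from distributions $P$ whose log-likelihood ratio has a heavy tail. Each additional moment improves it.

\begin{corollary}\label{cor:moments}
Under the assumptions of Theorem~\ref{thm:main}(ii), for $1\le p\le r$,
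\[
|\KL(P\Vert\M_1)-\KL(P\Vert\M_2)|\le C\e^{p/(2r)}\bigl(1+D_p(P\Vert\M_1)\bigr).
\]
By Proposition~\ref{prop:tight}(a), $p=k+\ell-1$ is the least order $p\ge1$ that guarantees the $\sqrt\e$ rate.
\end{corollary}
\begin{proof}
Assume $\e>0$. Since $m_1<m_2$ on $\{h<0\}$, we have $\E_{\M_1}h_-^s\le\E_{\M_2}h_-^s$. Theorem~\ref{thm:llr} in both directions and $\min\{x^r,x\}\le x^p$ therefore give $\|h\|_{L^s(\M_1)}\le C(\e^{1/(2r)}s)^p$. By (F1), $W=c\,\e^{-1/(2r)}|h|^{1/p}$ satisfies $\E_{\M_1}e^W\le2$. Splitting according to whether $dP/d\M_1\ge e^{W/2}$ gives
\[
\E_PW^p\le2^pD_p+\E_{\M_1}[W^pe^{W/2}]\le C(1+D_p).
\]
Now use \eqref{eq:difference}.
\end{proof}

\subsubsection{Multiple Perturbation Steps}
The quadratic growth proved in~\cite{pan} for Gaussian chains of fixed length holds for mixtures, uniformly in the length.

\begin{corollary}
Let $\M_0,\dots,\M_q\in\G(k,w)$ satisfy $\KL(\M_{i-1}\Vert\M_i)\le\e$ for $1\le i\le q$. If $q^2\e\le c$, then
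\[
\KL(\M_0\Vert\M_q)\le q^2\e\,(1+Cq\sqrt\e),
\]
and every $P$ with $D=\KL(P\Vert\M_0)<\infty$ satisfies $|D-\KL(P\Vert\M_q)|\le C(q^2\e)^{1/(4k-2)}(1+D)$.
\end{corollary}
\begin{proof}
By \eqref{eq:equiv}, each step has $\TV\le\sqrt{\e/2}$ and $2H^2\le\e(1+C\sqrt\e)$. Both $\TV$ and $H$ are metrics, so the endpoints have $\TV\le q\sqrt{\e/2}$ and $2H^2\le q^2\e(1+C\sqrt\e)$. Apply \eqref{eq:equiv} and \eqref{eq:stability} to the endpoints.
\end{proof}

\subsubsection{Learning in KL Divergence}
By~\cite{ashtiani}, $\widetilde O(kd^2/t^2)$ samples suffice to learn $\G(k)$ to total variation $t$ with probability $0.99$, and $\widetilde\Omega(d^2/t^2)$ are necessary even for $k=1$. The tildes hide logarithmic factors. A lower bound on the weights is enough to transfer this to KL divergence.

\begin{corollary}
Fix $k$ and $w$, and let $\e\le c$. From $\widetilde O(d^2/\e)$ samples of any $\M\in\G(k,w)$, one can construct $\widehat\M\in\G(k,w)$ such that $\KL(\M\Vert\widehat\M)+\KL(\widehat\M\Vert\M)\le\e$ with probability $0.99$. This sample size is optimal up to logarithmic factors.
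\end{corollary}
\begin{proof}
Learn $\M$ to total variation $t=c\sqrt\e$. Choose $\widehat\M\in\G(k,w)$ whose distance to the estimate is within $t$ of the infimum. On the success event, $\widehat\M$ is within $3t$ of $\M$, and \eqref{eq:equiv} applies in both directions. The lower bound follows from Pinsker's inequality.
\end{proof}

\section{Application to Flow-Based Models}\label{sec:app}
\subsection{Theoretical Analysis}
Let an invertible flow send the in-distribution law $P_X$ and the OOD law $Q_X$ to $P_Z$ and $Q_Z$. Let $\gamma$ be the Gaussian prior, and let $\widehat P_Z$ be the Gaussian with the mean and covariance of $P_Z$. The analysis in~\cite{pan} assumes that the proxy error
\[
\eta=|\KL(Q_Z\Vert P_Z)-\KL(Q_Z\Vert\widehat P_Z)|
\]
is small. Suppose instead that $P_Z\in\G(k,w)$ and that training achieves $\KL(P_Z\Vert\gamma)\le\e\le c$. Then also $\KL(P_Z\Vert\widehat P_Z)\le\e$. Let $D=\KL(Q_X\Vert P_X)=\KL(Q_Z\Vert P_Z)$ be finite. Theorem~\ref{thm:main} with $\ell=1$ gives
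\[
\eta\le C\e^{1/(2k)}(1+D),\qquad \KL(Q_Z\Vert\gamma)\ge D-C\e^{1/(2k)}(1+D).
\]
These bounds hold in every dimension and require no knowledge of the moments of $Q_Z$. For $k\ge2$ the exponent in the bound on $\eta$ is optimal. Indeed, in Proposition~\ref{prop:tight} with $\ell=1$, the Gaussian $\M_2$ has the same mean and variance as $\M_1$.

\subsection{Discussion}
The constants come from compactness and Hilbert's basis theorem, and we do not estimate their growth in $k$ and $\ell$. The results therefore determine rates but do not provide numerical certificates. Optimality is proved for $w$ sufficiently small in terms of $k$ and $\ell$, and special subfamilies, such as equal weights, may have better exponents. Finally, the mixture form of $P_Z$ is a modelling assumption.

\section{Conclusion}\label{sec:conclusion}
For Gaussian mixtures with a fixed number of components and weights bounded below, KL divergence is approximately symmetric and obeys the Gaussian relaxed triangle inequality to leading order, in every dimension. Its sensitivity to the reference is different. Against an arbitrary distribution, the optimal rate is $\e^{1/(2(k+\ell-1))}$, and it is set by the number of times two mixture densities can cross on a line. The dependence of the constants on the number of components remains open.

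\appendices
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:remez}}\label{app:remez}
Write $F(z)=\sum_p\widehat F_pz^p$ and $[F]_M=\max_{p\le M}|\widehat F_p|$.

\textbf{Step 1. Finitely many coefficients control $F$.}
We show that there are $M\ge2r$ and $C$, depending only on $N$, such that
\begin{equation}\label{eq:bautin}
|F(z)|\le Ce^{C|z|^2}[F]_M\qquad(F\in\cE(1),\ z\in\mathbb C).
\end{equation}
By homogeneity, assume $|c_j|\le1$. Each $\widehat F_p$ is a polynomial in $y=(c_j,a_j,b_j)_{j\le N}\in[-1,1]^{3N}$. By Hilbert's basis theorem, the ideal $\mathcal I\subset\R[y]$ generated by all the $\widehat F_p$ is generated by $\widehat F_0,\dots,\widehat F_M$ for some $M\ge2r$. Let $g_1,\dots,g_q$ be a monic Gr\"obner basis of $\mathcal I$ for the lexicographic order. Then $|g_i(y)|\le C[F]_M$ on the cube.

For radii $R_1\ge\dots\ge R_{3N}\ge1$, define $\|\sum_\alpha u_\alpha y^\alpha\|_R=\sum_\alpha|u_\alpha|R^\alpha$. Choose the radii so that the nonleading part of each $g_i$ has at most half the norm of its leading monomial. For example, take $R_i=t^{\beta^{3N-i}}$, where the integer $\beta\ge2$ exceeds every exponent in the basis and $t$ is large.

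Divide $u\in\mathcal I$ by the basis. Each step removes the leading term $v$ of the current remainder and adds terms of total norm at most $\|v\|_R/2$. It also adds a term of norm at most $\|v\|_R$ to one quotient. The division ends with remainder zero, so $u=\sum_iu_ig_i$ with $\sum_i\|u_i\|_R\le2\|u\|_R$. Since $|u_i(y)|\le\|u_i\|_R$ on the cube, we get
\[
|\widehat F_p(y)|\le C\|\widehat F_p\|_R\,[F]_M\qquad\text{for all }p .
\]
The polynomials $\widehat F_p$ have nonnegative coefficients, so $\sum_p\|\widehat F_p\|_R|z|^p\le NR_1\exp(R_1|z|+R_1|z|^2)$. This proves \eqref{eq:bautin}.

\textbf{Step 2. The coefficients up to order $2r$ suffice.}
We claim that $[F]_M\le C[F]_{2r}$ on $\cE(1)$. Otherwise there are $F^{(\nu)}\in\cE(1)$ with $[F^{(\nu)}]_M=1$ and $[F^{(\nu)}]_{2r}\to0$. By \eqref{eq:bautin} and Montel's theorem, a subsequence converges locally uniformly to an entire $F^\infty\ne0$ with $[F^\infty]_{2r}=0$.

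Fix $L>C+1$, with $C$ from \eqref{eq:bautin}. Then
\[
e^{Lz^2}F^{(\nu)}(z)=\int e^{zx}g_\nu(x)\,dx,
\]
where $g_\nu$ is a real combination of the densities $\N(a_j,2(L+b_j))$. On the lines $\operatorname{Re}z=\pm1$, the left side is bounded by a fixed integrable function. Fourier inversion on these lines shows that $|g_\nu(x)|\le C'e^{-|x|}$ and that $g_\nu$ converges pointwise to a function $g$. By dominated convergence, $\int e^{zx}g(x)\,dx=e^{Lz^2}F^\infty(z)$ for $|z|<1$. Thus $g$ is not almost everywhere zero, and its moments of orders $0,\dots,2r$ vanish.

By (F3), there is a polynomial $\pi_\nu$ of degree at most $2r$, with unit coefficient norm, such that $\pi_\nu g_\nu\ge0$. A subsequential limit $\pi\ne0$ satisfies $\pi g\ge0$ and $\int\pi g=0$. Hence $g=0$ almost everywhere, a contradiction. So \eqref{eq:bautin} holds with $M=2r$.

\textbf{Step 3. Passing to measurable sets and rescaling.}
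If $F\in\cE(1)$ and $E'\subset[-A,A]$ has measure at least $A/2$, then
\begin{equation}\label{eq:smallset}
[F]_{2r}\le C(N,A)\sup_{E'}|F|.
\end{equation}
Otherwise, Step 2 and Montel's theorem give an entire limit $F^\infty\ne0$ for which $\{t\in[-A,A]:|F^\infty(t)|\le\xi\}$ has measure at least $A/2$ for every $\xi>0$. Its real zero set would then have positive measure, which is impossible.

Now let $F$ be as in the lemma. Both $F(T\cdot/A)$ and $F(S\cdot/A)$ belong to $\cE(1)$. Step 2 and \eqref{eq:smallset}, with $E'=(A/S)E$, give
\[
\sup_{|z|\le T}|F(z)|\le C[F(T\cdot/A)]_{2r}\le C(T/S)^{2r}[F(S\cdot/A)]_{2r}\le C(T/S)^{2r}\sup_E|F|.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
Write $\|\cdot\|$ for the supremum on $[-1,1]$. Suppose that $\|F\|/\|F_I\|\to0$ along a sequence. Passing to a subsequence, assume that $I$ is fixed and that every $\theta_j$ converges. Partition the indices into blocks $\beta$ according to their limits $\theta_\beta$. By the separation assumption, $I$ is a union of blocks. Normalize so that $\max_\beta\|F_\beta\|=1$. Then $\|F_I\|\le N$, so $\|F\|\to0$.

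The functions $F_\beta/e_{\theta_\beta}$ are uniformly bounded on $[-1,1]$. For each $T\ge1$ they eventually belong to $\cE(1/T)$. Lemma~\ref{lem:remez} then bounds them by $CT^{2r}$ on $\{|z|\le T\}$, with $C$ independent of $T$. By the theorems of Montel and Liouville, they converge along a subsequence to polynomials $\pi_\beta$, not all zero.

It follows that $\sum_\beta\pi_\beta e_{\theta_\beta}=0$ on $[-1,1]$, and hence on $\R$. But as $t\to+\infty$, the nonzero term with the lexicographically largest pair $(b_\beta,a_\beta)$ dominates all the others. This is a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
A subset of $[0,1]$ of measure $1/2$ contains three points at mutual distances at least $1/8$. Interpolation gives $|\phi_j(0)|\le A$ and $|\theta_j|_*\le A$ for some $A=A(B)\ge1$. In particular, $F\in\cE(A)$.

\textbf{Step 1. Bounding clusters at every scale.}
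For $T\ge1$, join $i$ and $j$ when $|\theta_i-\theta_j|_*<1/T$, and call the connected components \emph{$T$-clusters}. Each has diameter at most $N/T$, and distinct ones are at distance at least $1/T$. Define
\[
\omega(T)=\max_{I\text{ a }T\text{-cluster}}\ \max_{i\in I}\ \sup_{[-T,T]}|F_I/e_{\theta_i}| .
\]
Lemmas~\ref{lem:remez} and~\ref{lem:sep} give $\omega(1)\le C\sigma$.

As $T$ increases, the partition is refined at most $N-1$ times. Let $T_0=1$, and let $T_1<T_2<\cdots$ be the later times of change, followed by $\infty$. The partition is constant on each $[T_q,T_{q+1})$. Let $I$ be a $T_q$-cluster, let $i\in I$, and let $T\in[T_q,T_{q+1}]$ be finite. Then $F_I/e_{\theta_i}\in\cE(N/T)$, including at the right endpoint by continuity. Lemma~\ref{lem:remez} gives
\[
\sup_{[-T,T]}|F_I/e_{\theta_i}|\le C(T/T_q)^{2r}\omega(T_q).
\]
At $T=T_{q+1}$, apply Lemma~\ref{lem:sep} to $(F_I/e_{\theta_i})(T\,\cdot)\in\cE(N)$ and to the new cluster containing $i$. This gives $\omega(T_{q+1})\le C(T_{q+1}/T_q)^{2r}\omega(T_q)$. Multiplying at most $N$ such bounds gives $\omega(T)\le C\sigma T^{2r}$. Hence, for every $T$-cluster $I$ and every $i\in I$,
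\begin{equation}\label{eq:cluster}
|F_I(t)|\le C_1\sigma T^{2r}e^{\phi_i(t)}\qquad(|t|\le T).
\end{equation}
Summing over the clusters at $t=T$ proves (a).

\textbf{Step 2. Bounding the ratio.}
Define $T_*$ by $C_1(\delta T_*)^{2r}=1/2$, and choose $c$ so that $T_*\ge1$. A cluster without positive coefficients has $F_I\le0$. In every other cluster, choose $i$ with $c_i\ge w$ in \eqref{eq:cluster}. This gives $F(T)\le C_1(\delta T)^{2r}F^+(T)$. Therefore
\[
\log(F^+(T)/F^-(T))\le2C_1(\delta T)^{2r}\qquad(1\le T\le T_*).
\]
Next, let $I$ be a $T_*$-cluster containing an index $i$ with $c_i>0$. By \eqref{eq:cluster} at $t=0$, we have $F_I^-(0)\ge F_I^+(0)/2$. So $I$ contains an index with a negative coefficient. Its diameter is at most $N/T_*\le C\delta$, which proves the last claim of (b).

For $T\ge T_*$ and $j\in I$, we have $|\log(e_{\theta_j}(T)/e_{\theta_i}(T))|\le2N^2T^2/T_*^2$. Thus $F_I^+(T)\le2\exp(4N^2T^2/T_*^2)F_I^-(T)$. Summing over these clusters gives
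\[
\log(F^+(T)/F^-(T))\le C(\delta T)^2\qquad(T\ge T_*).
\]
Since $\delta T_*$ is a constant, the two estimates prove (b).\qed

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}
By an affine change of variables, assume $n=\gamma$. We first record the following observation.
\begin{quote}
$(*)$ If a random line satisfies $\KL(\mathrm{law}(X(t))\Vert\gamma)\le1/32$ for all $t\in[0,1]$, then it starts in $\Omega$ with probability at least $1/2$.
\end{quote}
Indeed, Pinsker's inequality gives $\Pr(X(t)\notin\Omega)\le1/8+1/8$. The expected measure of $\{t\in[0,1]:X(t)\notin\Omega\}$ is therefore at most $1/4$, and Markov's inequality applies.

The conditional law $\gamma(\cdot\mid\Gamma)$ has KL divergence $\log(1/\gamma(\Gamma))\le T^2/32$ from $\gamma$. Represent it with equality as in (F4), and put
\[
X(t)=B_1+\frac tT\int_0^1u_s\,ds .
\]
Then $X(T)\in\Gamma$ almost surely. Applying (F4) to the drift $(t/T)u$ gives $\KL(\mathrm{law}(X(t))\Vert\gamma)\le t^2/32$. By $(*)$, some realization has both required properties.\qed

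\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
Let $u=\log(n/n')$ and $\kappa=\KL(n\Vert n')$. Since $\E_nu_-\le\E_ne^{-u}=1$, we have $\E_n|u|\le\kappa+2\le2J(n,n')$. This is the third inequality.

With (F2), it gives $\|\log(n'/n'')\|_{L^s(n')}\le CsJ(n',n'')$. By (F1),
\[
\KL(n\Vert n'')=\kappa+\E_n\log(n'/n'')\le\kappa+CJ(n',n'')(1+\kappa).
\]
Adding the corresponding bound for $\KL(n''\Vert n)$ proves the first inequality.

For the second, assume by symmetry that $\kappa\ge(J(n,n')-1)/2$. We may also assume $\kappa\ge1$. Since $\|u\|_{L^2(n)}\ge\kappa$, (F2) gives
\[
\int\min\{n,n'\}\le n(|u|\le t)+n'(u>t)+n(u<-t)\le C\sqrt{t/\kappa}+2e^{-t}.
\]
Take $t=\sqrt\kappa$.\qed

\section{Proofs of the Propositions}
\subsection{Proof of Proposition~\ref{prop:param}}\label{app:param}
Use the groups from the proof of Theorem~\ref{thm:llr}. Normalize the given component to $n_i=\gamma$, and let $G$ be its group. For $j\in G$,
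\[
\log(n_j/\gamma)(x)=\mathrm{const}+u_j^\top x+x^\top A_jx,\qquad u_j=\Sigma_j^{-1}\mu_j,\quad A_j=\tfrac12(I_d-\Sigma_j^{-1}).
\]
Choose a unit vector $v_j$ with $u_j^\top v_j=\|u_j\|$. Choose $S_j\succeq0$ with $\|S_j\|_F\le1$ and $|\Tr(S_jA_j)|\ge\|A_j\|_F/\sqrt2$, by normalizing the positive or the negative part of $A_j$.

Let $Z,Z_j$ be standard Gaussian vectors and let $\xi_j,\xi_j'$ be uniform on $[0,1/(8N)]$, all independent. Consider the random line
\[
X(t)=Z+tV,\qquad V=\sum_{j\in G}\bigl(\xi_jS_j^{1/2}Z_j+\xi_j'v_j\bigr).
\]
Given $(\xi,\xi')$ and $t\in[0,1]$, the vector $X(t)$ is Gaussian. Its mean has norm at most $1/8$, and its covariance is $I_d+S$ with $S\succeq0$ and $\|S\|_F\le1/64$. Its divergence from $\gamma$ is at most $1/128+\|S\|_F^2/4\le1/32$. By convexity of KL divergence and observation $(*)$ in Appendix~\ref{app:line}, the line starts in the set $\Omega_i$ of \eqref{eq:omega} with probability at least $1/2$.

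Along this line, $a_j=(u_j+2A_jZ)^\top V$ and $b_j=V^\top A_jV$. Their conditional means are
\[
\E[a_j\mid\xi,\xi']=\sum_{q\in G}\xi_q'\,u_j^\top v_q,\qquad
\E[b_j\mid\xi,\xi']=\sum_{q\in G}\xi_q^2\Tr(S_qA_j)+(\text{a function of }\xi').
\]
The summands are independent. The variance of the term $q=j$ gives $\|a_j\|_{L^2}\ge c\|u_j\|$ and $\|b_j\|_{L^2}\ge c\|A_j\|_F$. Both $a_j$ and $b_j$ are polynomials of degree at most four in a log-concave vector. By (F2), after decreasing $c$, with probability greater than $1/2$,
\[
|a_j|\ge c\|u_j\|\quad\text{and}\quad|b_j|\ge c\|A_j\|_F\qquad\text{for all }j\in G .
\]
Fix a line with both properties. Since $\theta_i=0$, Lemma~\ref{lem:ratio}(b) gives a component $j$ of $\M_2$ with $\|u_j\|\le C\delta$ and $\|A_j\|_F\le C\delta^2$, where $\delta=(64\tau)^{1/(2r)}$. If $\tau=0$, use arbitrarily small $\delta>0$ instead. For small $\delta$, the identities $\Sigma_j=(I_d-2A_j)^{-1}$ and $\mu_j=\Sigma_ju_j$ give the claim.\qed

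\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\textbf{Step 1. Matching $2r-1$ moments.}
We construct symmetric random variables $Y_1,Y_2$ whose laws are mixtures of $k$ and $\ell$ Gaussians, with zero variances allowed. Their moments will agree through order $2r-1$, and the unique component of largest variance will belong to $Y_1$.

Put $(\nu,\kappa)=(\ell-k+1,\,2k-2)$ if $k\le\ell$, and $(\nu,\kappa)=(k-\ell,\,2\ell-1)$ if $k>\ell$. In both cases $\nu\ge1$ and $\nu+\kappa=r$. For $\xi>0$ and $y\in\R^\kappa$, consider the signed measure
\[
\alpha=\N(0,1)+\xi^\nu\sum_{i=1}^\kappa y_i\,\N(0,i/\xi).
\]
Its odd moments vanish, and its moment of order $2q$ is $(2q-1)!!\,(1+\xi^{\nu-q}\sum_iy_ii^q)$. For $q<\nu$, this is a polynomial in $(\xi,y)$ that equals the Gaussian moment at $\xi=0$.

For bounded $y$ and small $|\xi|$, Gaussian quadrature therefore gives a unique positive $\nu$-atomic measure $\rho$ with these moments through order $2\nu-1$. It depends smoothly on $(\xi,y)$, and it is symmetric by uniqueness. The remaining even moments below order $2r$ agree exactly when
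\begin{equation}\label{eq:system}
\sum_{i=1}^\kappa y_ii^q=\xi^{q-\nu}\Bigl(\frac{\int x^{2q}\,d\rho}{(2q-1)!!}-1\Bigr),\qquad \nu\le q\le\nu+\kappa-1 .
\end{equation}
There is nothing to solve if $\kappa=0$. Otherwise, at $\xi=0$ the right side does not depend on $y$. It equals $-\nu!/(2\nu-1)!!$ for $q=\nu$, by the error formula for Gauss--Hermite quadrature, and it vanishes for $q>\nu$. This nonsingular Vandermonde system has the solution
\[
y_i=(-1)^i\binom\kappa i\,i^{-\nu}\,\frac{\nu!}{(2\nu-1)!!}.
\]
By the implicit function theorem, \eqref{eq:system} has a solution with the same signs for some small $\xi\in(0,1)$. Fix it.

The measure $\alpha-\rho$ has $1+\lfloor\kappa/2\rfloor$ positive and $\nu+\lceil\kappa/2\rceil$ negative components, and its moments of orders $0,\dots,2r-1$ vanish. These counts are $(k,\ell)$ if $k\le\ell$ and $(\ell,k)$ otherwise. The widest component has sign $(-1)^\kappa$, so it lies on the side just counted as $k$. Normalize that side to obtain the law of $Y_1$, and the other side to obtain the law of $Y_2$. Let $w$ be the smallest weight.

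\textbf{Step 2. Constructing the references.}
For small $\delta>0$, let $\M_i$ be the law of $Z+\delta Y_i$, with $Z$ standard Gaussian and independent of $Y_i$. Then
\begin{equation}\label{eq:tilt}
m_i(x)/\gamma(x)=\E\exp(\delta xY_i-\delta^2Y_i^2/2).
\end{equation}
Jensen's inequality gives $m_i\ge c\gamma$. Expanding \eqref{eq:tilt} in Hermite polynomials and using $|\E Y_i^q|\le C^q\sqrt{q!}$, we obtain
\begin{equation}\label{eq:smallkl}
0<\e\le\int\frac{(m_1-m_2)^2}{m_2}\le C\sum_{q\ge2r}\frac{\delta^{2q}}{q!}\bigl(\E Y_1^q-\E Y_2^q\bigr)^2\le C\delta^{4r}.
\end{equation}
The largest variance of $\M_1$ exceeds every variance of $\M_2$ by at least $c\delta^2$. With Pinsker's inequality, this proves (c).

\textbf{Step 3. Constructing $P$.}
Since $Y_1$ has the widest component, $\E e^{aY_1}>\E e^{aY_2}$ for some $a>0$. By \eqref{eq:tilt}, $m_i/\gamma\to\E e^{aY_i}$ uniformly on $I_\delta=[a/\delta,\,a/\delta+1]$ as $\delta\to0$. Thus $h\ge c$ on $I_\delta$, and $\M_1(I_\delta)\le Ce^{-a^2/(2\delta^2)}$.

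Let $U$ be uniform on $I_\delta$, and put $P=(1-t)\M_1+tU$. Outside $I_\delta$ we have $dP/d\M_1\le1$, and on $I_\delta$ we have $\log(dP/d\M_1)\le C\delta^{-2}$. Consequently,
\[
D_p(P\Vert\M_1)\le C\delta^{-2p}\bigl(t+e^{-a^2/(2\delta^2)}\bigr),\qquad \E_Ph=(1-t)\e+t\,\E_Uh\ge ct .
\]
Taking $t=\delta^{2p}$ and using \eqref{eq:smallkl} proves (a).

Taking $t=1$ gives $D\le C\delta^{-2}$ and $\KL(P\Vert\M_2)\ge D+c$, while $\e+2\sqrt{D\e}\le C\delta^{2r-1}\to0$. Hence $\KL(P\Vert\M_2)\ge(1+c\delta^2)(\sqrt D+\sqrt\e)^2$ for small $\delta$. With \eqref{eq:smallkl}, this proves (b).\qed

\end{document}
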